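# Empirical Bayes, Local SURE and Ordered Normal Mean Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of using order information when estimating sparse, heteroscedastic normal means. The benchmark is an oracle that knows the means and applies a different nonlinear rule to each coordinate. Its only restriction is that the rules be monotone along a given order, such as the order of the variances. For $s$ bounded signals among $p$ means, with comparable variances and $s$ at least a power of $p$, we prove that the minimax regret in total squared error has exact order $s^{1/3}\log s/\log\log s$. For unrestricted means and variances, a polynomial-time estimator has regret at most $C\log^5p$ times one plus the sum of the cube roots of the signal cluster sizes. This is optimal up to the logarithmic factor. Both upper bounds rest on a local version of Stein's unbiased risk estimate, which requires no smoothness of the competing rules and also applies to general side information.

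**Keywords:** Compound decision, Empirical Bayes, Heteroscedasticity, Isotonic regression, Minimax regret, Sparse normal mean, SURE

## 1 Introduction

Consider independent observations
$$X_i=\mu_i+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma_i^2),\qquad 1\le i\le p,$$
where the variances are known and the means are fixed, unknown and possibly sparse. Following Robbins (1951), one usually tries to match the best rule that treats all coordinates alike. For equal variances and bounded means, Jiang and Zhang (2009) do so with a total excess risk, or regret, of order at most $\log^5p$. Often, however, the coordinates come in a meaningful order, given by their variances or by a covariate, and the appropriate shrinkage changes along it.

Zhang and Bhattacharya (2017, ZB hereafter) proposed to exploit sparsity, clustering and order together. They fitted a spike-and-slab prior with a data-driven center and a slab scale that is monotone in $\sigma_i$. Their simulations show large gains, but no risk bound is given for this estimator. We ask how well any estimator can exploit these three features when no form is prescribed for the prior or the rule.

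Existing guarantees restrict one or the other. Beran and Dümbgen (1998), Xie, Kou and Brown (2012), Ma, Foster and Stine (2015) and Datta, Polson and Sokolov (2025) study monotone *linear* shrinkage. Weinstein et al. (2018) use linear rules within groups, and Banerjee, Mukherjee and Sun (2020) use soft thresholding within groups. Nonparametric heteroscedastic theory compares with a prior shared by all coordinates [Soloff, Guntuboyina and Sen (2021), Ignatiadis and Kankanala (2026)]. Ignatiadis and Wager (2019) let covariates shift a Gaussian prior, and Chen (2022) lets the variance change the location and scale of a common shape. Ghosh et al. (2025) minimize Stein's (1981) unbiased risk estimate (SURE) over classes of smooth rules.

We compete with all measurable rules $\delta_1(X_1),\dots,\delta_p(X_p)$ for which $i\mapsto\delta_i(x)$ is monotone at each $x$. Rules that ignore $x$ already give isotonic regression, whose total risk for bounded sequences has order $p^{1/3}$ [see Zhang (2002)]. Our main finding is that allowing arbitrary dependence on $x$ costs exactly a further factor of order $\log p/\log\log p$, and that under sparsity $p$ is replaced by the number of signals. To our knowledge, no regret bound against this oracle was previously known.

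SURE cannot be minimized over such a class, since it involves the derivative of the rule. We instead estimate the contribution of each value $x$ to the risk, and solve a separate regression problem for each $x$.

Section 2 develops this method for general side information. Section 3 treats ordered models. All proofs are in the Appendix.

## 2 Normal mean models with side information

### 2.1 The oracle

Throughout, $p\ge3$, and the data are scaled so that $0<\sigma_i\le1$. Let $\phi$ be the standard normal density and $R(\hat\mu,\mu)=\mathbb E\sum_i(\hat\mu_i-\mu_i)^2$. For $x\in\mathbb R$ and $f\in\mathbb R^p$, put
$$w_i(x)=\frac1{\sigma_i}\phi\Big(\frac{x-\mu_i}{\sigma_i}\Big),\qquad L_x(f)=\sum_{i=1}^pw_i(x)(f_i-\mu_i)^2 .$$
A rule $\delta=(\delta_1,\dots,\delta_p)$ estimates $\mu_i$ by $\delta_i(X_i)$, and has risk $\int L_x(\delta(x))\,dx$. Side information is described by a set $\mathcal F\subset\mathbb R^p$. The oracle risk is
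$$R_{\mathcal F}(\mu)=\inf\{R(\delta,\mu):\delta(x)\in\mathcal F\text{ for all }x\}\ \ge\ \int\inf_{f\in\mathcal F}L_x(f)\,dx. \tag{1}$$
Thus the oracle solves one weighted least squares problem for each $x$. Both the responses and the weights in that problem are unknown to us.

### 2.2 Local SURE

Let $H_j$ be the Hermite polynomials, orthonormal under $\phi$. For an integer $k\ge1$ and a bandwidth $0<b\le1/4$, let $\omega(u)=b^{-1}\phi(u/b)e^{u^2/2}$ and
$$K_0(u)=\omega(u)\sum_{j=0}^kH_j(0)H_j(u/b),\qquad K_1(u)=\frac{\omega(u)}b\sum_{j=0}^kH_j'(0)H_j(u/b).$$
For an action $v$, set $a=(v-x)/\sigma_i$ and $U_i=(X_i-x)/\sigma_i$. Define the *local SURE*
$$\hat L_i(x,v)=\sigma_i\{a^2K_0(U_i)-2aK_1(U_i)\}.$$
It estimates $w_i(x)\{(v-\mu_i)^2-(x-\mu_i)^2\}$. Formally, as $b\to0$, the quantity $\sigma_i^2+\int\hat L_i(x,\delta_i(x))dx$ becomes the usual SURE.

**Lemma 2.1.** *Let $U\sim N(t,1)$, $|a|\le\sqrt k/b$ and $g=aK_0(U)-K_1(U)$. Then*
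$$|\mathbb Eg-(a-t)\phi(t)|\le\frac2b\,\phi(t)e^{b^2t^2/2}\sum_{j>k}\frac{\sqrt j\,|bt|^j}{\sqrt{j!}}\le8(2b)^k, \tag{2}$$
$$\mathbb Eg^2\le2k^{3/2}b^{-3}\phi(t)e^{b^2t^2}. \tag{3}$$

High-order kernels are classical in empirical Bayes [see Zhang (1997)]. What matters here is that the bound (3) is nearly proportional to the unknown weight $\phi(t)$. The noise can therefore be absorbed by the curvature of $L_x$.

### 2.3 The estimator and an oracle inequality

For each $x$, let $\Pi_x$ be a probability distribution with countable support in $\mathbb R^p$, depending measurably on $x$.

**Algorithm 1.**

0. Input $x$, $\Pi_x$, the kernel parameters $(k,b)$, a constant $\Lambda>0$ and compact intervals $J_1,\dots,J_p$. Write $\bar f_i$ for the point of $J_i$ nearest to $f_i$. Set $Q_1=\Pi_x$.
1. For $i=1,\dots,p$, compute
$$d_i(x)=\frac{\sum_fQ_i(f)\bar f_i}{\sum_fQ_i(f)},\qquad u_i(f)=\frac1{2\Lambda}\Big\{\hat L_i(x,d_i(x))-\hat L_i\Big(x,\frac{d_i(x)+\bar f_i}2\Big)\Big\},$$
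$$Q_{i+1}(f)=Q_i(f)\{1+u_i(f)+u_i(f)^2/2\}.$$

The estimator is $\hat\mu_i=d_i(X_i)$. The *default settings* are
$$B=4\sqrt{\log p},\quad b=1/B,\quad k=\lceil B^2\rceil,\quad\Lambda=6k^{3/2}b^{-3},\quad J_i=[x-B\sigma_i,\,x+B\sigma_i].$$

Sequential compound estimation goes back at least to Samuel (1965), and weighting by unbiased risk estimates was studied by Leung and Barron (2006). The update is of the second-order type used by Cesa-Bianchi, Mansour and Stoltz (2007) and Wintenberger (2017). The factor $1+u+u^2/2$ is from Catoni (2012).

**Theorem 2.1.** *Use the default settings, and let $\mathcal X=\bigcup_i[\mu_i-B\sigma_i,\mu_i+B\sigma_i]$. There is an absolute constant $C$ such that, for all $\mu\in\mathbb R^p$ and all $\sigma_i\in(0,1]$,*
$$R(\hat\mu,\mu)\le\int_{\mathcal X}\inf_f\Big\{L_x(f)+C(\log p)^3\log\frac1{\Pi_x(f)}\Big\}dx+C .$$

The infimum is inside the integral, so no price is paid for the way the competing rule varies with $x$. A first consequence is that nonlinear shrinkage with side information can be learned at nearly the rate of ordinary regression.

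**Corollary 2.1.** *Let $0<\gamma<2$. Suppose that for every $0<\varepsilon\le1$, the set $\mathcal F$ is covered by $\exp(A\varepsilon^{-\gamma})$ sup-norm balls of radius $\varepsilon$. For a suitable $\Pi_x$,*
$$\sup_{\mu\in[-M,M]^p}\{R(\hat\mu,\mu)-R_{\mathcal F}(\mu)\}\le C_{A,M,\gamma}\,p^{\gamma/(2+\gamma)}(\log p)^{7/2}.$$

**Remark 2.1.** Since $R_{\mathcal F}(\mu)=0$ for $\mu\in\mathcal F$, the minimax regret is at least the minimax regression risk over $\mathcal F\cap[-M,M]^p$. For a Hölder ball of smoothness $\beta>d/2$ on a regular grid in $[0,1]^d$, with variances bounded below, the corollary therefore gives the optimal power $p^{d/(2\beta+d)}$.

## 3 Ordered heteroscedastic models

### 3.1 Sparse and clustered means

Let $\mathcal M_r$ be the set of vectors whose indices can be split into at most $r$ intervals, with the vector monotone on each. Define $\mathcal C_r$ in the same way with "constant" in place of "monotone". In (1), the intervals and the directions of monotonicity may depend on $x$.

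The class $\mathcal C_1$ gives the oracle of Robbins. The class $\mathcal M_1$ also allows monotone linear shrinkage toward any center, and soft or hard thresholding with monotone thresholds. In the nondecreasing direction, the minimizer of $L_x$ is
$$\delta_i^*(x)=\max_{j\le i}\ \min_{l\ge i}\ \frac{\sum_{q=j}^lw_q(x)\mu_q}{\sum_{q=j}^lw_q(x)}$$
[Robertson, Wright and Dykstra (1988), Chapter 1]. Each ratio is the Robbins oracle for one block of coordinates.

We now specify $\Pi_x$. For $h\in\mathcal H=\{2^{-j}:0\le j\le\lceil\log_2\sqrt p\rceil\}$, define the grid
$$\Gamma_{h,x}=\big(\{\pm(jh)^2:0\le j\le1/h\}\cup\{\pm jh:j>1/h\}\big)\cap[x-B-2,\,x+B+2],$$
where $j$ ranges over integers. The finer spacing near zero is what exploits sparsity. Draw $h$ uniformly from $\mathcal H$ and $f_1$ uniformly from $\Gamma_{h,x}$. Then let $f_{i+1}=f_i$ with probability $1-1/p$, and otherwise draw $f_{i+1}$ uniformly from $\Gamma_{h,x}$. Such switching priors are due to Herbster and Warmuth (1998). Exponential weighting of monotone step functions appears in Kotłowski, Koolen and Malek (2016).

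The pair $(h,f_i)$ is a Markov chain with $O(B\sqrt p)$ states, and $u_i(f)$ depends on $f$ only through $f_i$. Forward recursion therefore computes all of $\hat\mu$ in $O(p^{5/2}\sqrt{\log p})$ arithmetic operations.

To describe clusters, let $I_j=[j-\frac12,j+\frac12)$ for $j\in\mathbb Z$. Let $\kappa$ be the number of these cells that contain a mean, and put
$$N_j=\#\{i:\mu_i\in I_j\}\quad(j\ne0),\qquad N_0=\sum_{i:\mu_i\in I_0}|\mu_i| .$$
Zero means contribute to none of the $N_j$.

**Theorem 3.1.** *Use this $\Pi_x$ and the default settings. There is an absolute constant $C$ such that, for all $\mu\in\mathbb R^p$, all $\sigma_i\in(0,1]$ and all $r\ge1$,*
$$R(\hat\mu,\mu)\le R_{\mathcal M_r}(\mu)+C(\log p)^5\Big(r\kappa+r^{2/3}\sum_jN_j^{1/3}\Big), \tag{4}$$
$$R(\hat\mu,\mu)\le R_{\mathcal C_r}(\mu)+C(\log p)^5\,r\kappa . \tag{5}$$

For $r=1$, the regret in (4) is at most $C(\log p)^5(1+\sum_jN_j^{1/3})$. With $s\ge1$ nonzero means of any size, this is at most $C(\log p)^5s^{1/3}\kappa^{2/3}$. By (5), the same estimator loses only a logarithmic amount per cluster to the Robbins oracle. Neither bound involves the ratio of the variances.

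The dependence on the cluster sizes cannot be improved. Write
$$\mathcal R(\Theta)=\inf_{\hat\mu}\ \sup_{\mu\in\Theta}\{R(\hat\mu,\mu)-R_{\mathcal M_1}(\mu)\},$$
where the infimum is over all estimators.

**Proposition 3.1.** *Suppose $\sigma_i\in[\underline\sigma,1]$ with $\underline\sigma>0$. For any nonnegative integers $(n_j)$ with $\sum_jn_j\le p$,*
$$\mathcal R(\{\mu:N_j\le n_j\text{ for all }j\})\ge c_{\underline\sigma}\sum_jn_j^{1/3}.$$

**Remark 3.1.** Suppose the $\mu_i$ are drawn independently from unknown priors whose Bayes rules satisfy $\delta(x)\in\mathcal M_r$ for all $x$. Averaging (4) then bounds the excess over the Bayes risk.

**Remark 3.2.** Theorems 2.1 and 3.1 also hold for the loss $\sum_i\lambda_i(\hat\mu_i-\mu_i)^2$ with $0<\lambda_i\le1$. It suffices to multiply $w_i$ and $\hat L_i$ by $\lambda_i$. Taking $\lambda_i=\sigma_i^2$ and applying them to $Y_i=X_i/\sigma_i$ covers rules that are ordered on the standardized scale, as in ZB.

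For example, with a centered normal slab, their posterior mean of $\mu_i/\sigma_i$ is $y\beta_i\pi(y,\beta_i)$. Here $\beta_i\in[0,1)$ is monotone in $i$, and the inclusion probability $\pi$ has log-odds $\text{const}+\frac12\log(1-\beta)+\frac12\beta y^2$. The product $\beta\pi(y,\beta)$ is log-concave in $\beta$, so these rules lie in $\mathcal M_2$.

### 3.2 The exact rate

For bounded means we can identify the logarithmic factor. Let $\Theta(s,M)$ be the set of vectors in $[-M,M]^p$ with at most $s$ nonzero entries.

**Theorem 3.2.** *Fix $M>0$ and $\underline\sigma,\alpha\in(0,1]$. There are positive constants $c,C,p_0$, depending only on these, such that*
$$c\,\frac{s^{1/3}\log s}{\log\log s}\le\mathcal R(\Theta(s,M))\le C\,\frac{s^{1/3}\log s}{\log\log s}$$
*whenever $p\ge p_0$, $p^\alpha\le s\le p$ and $\underline\sigma\le\sigma_1\le\dots\le\sigma_p\le1$. The upper bound is attained by an estimator that does not use $s$, and it also holds for unsorted variances in $[\underline\sigma,1]$.*

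The rate has a simple explanation. A Bayes rule for a bounded prior can oscillate detectably at about $T=(\log s/\log\log s)^{1/2}$ frequencies. Learning frequency $l$ costs about $l^2$, so one block of coordinates costs $T^3$. With $n$ blocks, these oscillations have size $(nT^3/s)^{1/2}$, and monotonicity allows size $1/n$. Hence $n\asymp s^{1/3}/T$, and the total cost is $s^{1/3}T^2$.

**Remark 3.3.** The estimator in Theorem 3.2 uses $M$ and $\underline\sigma$, and we do not claim that it runs in polynomial time. The exact logarithmic factor for unbounded means, or for $s=p^{o(1)}$, is not determined here. The constants in Algorithm 1 were chosen for the proofs and have not been tuned numerically.

## 4 Appendix

The constants $C$ and $c$ may change from line to line. We use two elementary facts. First, if $\tilde f$ is a random vector with mean $f$, then
$$\mathbb EL_x(\tilde f)=L_x(f)+\sum_iw_i(x)\operatorname{Var}(\tilde f_i). \tag{6}$$
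We bound infima over the support of $\Pi_x$ by averaging over such vectors $\tilde f$.

Second, suppose a parameter is uniform on two values at distance $\Delta$, and the two laws of the data have Kullback–Leibler divergence at most $D$. Then every estimator satisfies
$$\text{mean squared error}\ \ge\ \Delta^2e^{-D}/16 . \tag{7}$$
This follows from $\int\min(dP,dQ)\ge\frac12e^{-KL(P,Q)}$ [Tsybakov (2009), Lemma 2.6].

### 4.1 Proof of Lemma 2.1

We have $e^{u^2/2}\phi(u-t)=\phi(t)e^{ut}$ and $\sum_jH_j(z)v^j/\sqrt{j!}=e^{vz-v^2/2}$. Hence
$$\mathbb E\{\omega(U)H_j(U/b)\}=\phi(t)e^{b^2t^2/2}(bt)^j/\sqrt{j!}\,.$$
Put $c_j=aH_j(0)-H_j'(0)/b$, so that $g=\omega(U)\sum_{j\le k}c_jH_j(U/b)$. The generating function and its derivative at $z=0$ give
$$\sum_{j\ge0}c_j(bt)^j/\sqrt{j!}=(a-t)e^{-b^2t^2/2}.$$
The bias therefore comes only from the terms with $j>k$.

Recall that $H_j(0)=0$ for odd $j$, that $H_{2l}(0)^2=4^{-l}\binom{2l}l\le(2l+1)^{-1/2}$, and that $H_j'=\sqrt jH_{j-1}$. Thus $|c_j|\le2\sqrt j/b$ for $j>k$, which proves the first inequality in (2). The second follows from $|t|^j/\sqrt{j!}\le2^{j/2}e^{t^2/4}$ and $\sqrt j\le2^{j/2}$.

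The same facts give $\sum_{j\le k}c_j^2\le4k^{3/2}b^{-2}$. Moreover,
$$\frac{\omega(u)^2\phi(u-t)}{b^{-1}\phi(u/b)}=\frac{\phi(0)\phi(t)}b\exp\Big\{ut-\frac{(1-b^2)u^2}{2b^2}\Big\}\le\frac{\phi(t)e^{b^2t^2}}{2b}.$$
Orthonormality now gives (3). ∎

### 4.2 Proofs of Theorem 2.1 and Corollary 2.1

Fix $x$ and write $g_i(v)=\sigma_i^{-1}(v-x)K_0(U_i)-K_1(U_i)$. In Lemma 2.1 this corresponds to $t=(\mu_i-x)/\sigma_i$, for which
$$(a-t)\phi(t)=w_i(x)(v-\mu_i),\qquad\phi(t)\le w_i(x).$$

**Lemma 4.1.** *Suppose each $J_i$ has length at most $D$, where $D\ge1$, and that for all $v\in J_i$,*
$$|\mathbb Eg_i(v)-w_i(x)(v-\mu_i)|\le\varepsilon,\qquad\mathbb Eg_i(v)^2\le\Lambda\{w_i(x)+\varepsilon\}.$$
*Then for every $f$,*
$$\mathbb EL_x(d(x))\le L_x(\bar f)+4\Lambda\log\{1/\Pi_x(f)\}+6pD^2\varepsilon .$$

*Proof.* Suppress $x$. Put $\eta=1/(4\Lambda)$ and $e_i=e_i(f)=d_i-\bar f_i$. Direct calculation gives $u_i=2\eta e_ig_i(d_i-e_i/4)$. Let $\mathbb E_i$ denote expectation given $X_1,\dots,X_{i-1}$, which determine $Q_i$ and $d_i$. By assumption,
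$$\big|\mathbb E_iu_i-\eta w_i\{2e_i(d_i-\mu_i)-e_i^2/2\}\big|\le2\eta D\varepsilon,\qquad\mathbb E_iu_i^2/2\le\eta e_i^2(w_i+\varepsilon)/2 .$$
Adding and subtracting these bounds yields
$$\mathbb E_i(u_i+u_i^2/2)\le2\eta w_ie_i(d_i-\mu_i)+3\eta D^2\varepsilon, \tag{8}$$
$$\mathbb E_i(u_i-u_i^2/2)\ge\eta w_i\{(d_i-\mu_i)^2-(\bar f_i-\mu_i)^2\}-3\eta D^2\varepsilon. \tag{9}$$
Since $\sum_fQ_i(f)e_i(f)=0$, inequality (8) gives $\mathbb E\sum_fQ_{p+1}(f)\le\exp(3\eta pD^2\varepsilon)$.

Next, $(1+u+u^2/2)(1-u+u^2/2)\ge1$ and both factors are positive. Hence $\log(1+u+u^2/2)\ge u-u^2/2$ for all real $u$. By Jensen's inequality and (9),
$$3\eta pD^2\varepsilon\ \ge\ \mathbb E\log Q_{p+1}(f)\ \ge\ \log\Pi_x(f)+\eta\{\mathbb EL_x(d)-L_x(\bar f)\}-3\eta pD^2\varepsilon .$$
Rearranging completes the proof. ∎

*Proof of Theorem 2.1.* The function $d_i(\cdot)$ is independent of $X_i$, so
$$R(\hat\mu,\mu)=\int\mathbb EL_x(d(x))\,dx. \tag{10}$$
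Under the default settings, $\phi(t)e^{b^2t^2}\le e\{\phi(t)+\phi(B)\}$, as one sees by separating $|t|\le B$ from $|t|>B$. By Lemma 2.1, Lemma 4.1 applies with $D=2B$ and $\varepsilon=8p^{-8}$. Also $\Lambda\le C\log^3p$.

Define
$$\rho(x)=4\sum_iw_i(x)(x-\mu_i)^2\,\mathbf 1\{|x-\mu_i|>B\sigma_i\},$$
which satisfies $\int\rho\le C$. If $\mu_i\in J_i$, projection onto $J_i$ does not increase the distance to $\mu_i$. Otherwise every point of $J_i$ is within $2|x-\mu_i|$ of $\mu_i$. Thus $L_x(\bar f)\le L_x(f)+\rho(x)$, and
$$\mathbb EL_x(d(x))\le\inf_f\big[L_x(f)+4\Lambda\log\{1/\Pi_x(f)\}\big]+\rho(x)+Cp^{-6}. \tag{11}$$
For $x\notin\mathcal X$, the same observation gives $L_x(d(x))\le\rho(x)$. The set $\mathcal X$ has length at most $2pB$, so integration proves the theorem. ∎

*Proof of Corollary 2.1.* We use the randomized telescoping device of Rhee and Glynn (2015). Let $\varepsilon_j=2^{-j}p^{-1/(2+\gamma)}$ and $q_j=2^{-j(2+\gamma)/2}$. For $f\in\mathcal F$, let $f^{(j)}$ be a nearest point in a minimal $\varepsilon_j$-net. With independent $\xi_j\sim\text{Bernoulli}(q_j)$, put
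$$\tilde f=f^{(0)}+\sum_{j\ge1}\xi_jq_j^{-1}(f^{(j)}-f^{(j-1)}).$$
The sum has finitely many terms almost surely, and $\mathbb E\tilde f=f$. Since $\gamma<2$, we have $\operatorname{Var}(\tilde f_i)\le9\sum_j\varepsilon_j^2/q_j\le C\varepsilon_0^2$.

Let $\Pi_x$ be the law of the same expression when the initial point and each pair of net points are drawn independently and uniformly. Then
$$\mathbb E\log\{1/\Pi_x(\tilde f)\}\le A\varepsilon_0^{-\gamma}+C\sum_{j\ge1}q_j(j+\varepsilon_j^{-\gamma})\le C\varepsilon_0^{-\gamma}.$$
By Theorem 2.1, (1) and (6), the regret is at most $Cp\varepsilon_0^2+C(M+B)(\log p)^3\varepsilon_0^{-\gamma}$, which is the stated bound. ∎

### 4.3 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* We proceed in three steps.

*Step 1: Rounding.* We have $|\Gamma_{h,x}|\le CB/h$. If $f\in\Gamma_{h,x}^p$ changes value $n$ times, then
$$\log\{1/\Pi_x(f)\}\le C(1+n)\log p. \tag{12}$$
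Let $V$ be uniform on $(0,1)$. For $v\in[x-B,x+B]$ between adjacent grid points $v_-<v_+$, round $v$ up if $(v-v_-)/(v_+-v_-)>V$, and down otherwise. For fixed $V$, this map is nondecreasing. It is unbiased, with variance
$$(v-v_-)(v_+-v)\le3h^2\min(|v|,1). \tag{13}$$
Indeed, the variance is at most $h^2|v|$ when $|v|\le h^2$. It is at most $(2j+1)^2h^4/4$ when $(jh)^2\le|v|\le((j+1)h)^2\le1$ with $j\ge1$, and at most $h^2/4$ when $|v|\ge1$.

*Step 2: A bound at each $x$.* Let $f^*$ minimize $L_x$ over $\mathcal M_r$. On each piece, $f^*$ is a weighted monotone regression, so its values are weighted averages of the $\mu_i$ over blocks. Therefore
$$\sum_iw_i(x)|f_i^*|\le\sum_iw_i(x)|\mu_i|. \tag{14}$$
Project every coordinate of $f^*$ onto $[x-B,x+B]$. As before, this raises $L_x$ by at most $\rho(x)$. If $|x|\le B$, it does not increase any $|f_i^*|$.

Now round all coordinates using the same $V$. The result lies in $\mathcal M_r$ and changes value at most $CrB/h$ times. By (6) and (12)–(14), the infimum in (11) is at most
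$$\inf_{f\in\mathcal M_r}L_x(f)+\rho(x)+3h^2W(x)+A/h\qquad\text{for every }h\in\mathcal H, \tag{15}$$
where $A=Cr(\log p)^{9/2}$ and
$$W(x)=\sum_iw_i(x)\big(|\mu_i|\mathbf 1\{|x|\le B\}+\mathbf 1\{|x|>B\}\big).$$

*Step 3: Integration.* Let $W_l=\int_{I_l}W$. If $\mu_i\in I_j$, then $P(X_i\in I_l)\le Ce^{-(l-j)^2/4}$. If in addition $I_l$ meets $[-B,B]$, then $|\mu_i|\le B+|l-j|+1$. Finally, $P(X_i\in I_l,|X_i|>B)\le Cp^{-1}e^{-|l|}$ when $j=0$. Hence
$$W_l\le CB\sum_jN_je^{-|l-j|}+Ce^{-|l|}. \tag{16}$$
In particular $W_l\le CBp$. Choosing $h\in\mathcal H$ nearest to $(A/W_l)^{1/3}$, we obtain
$$\int_{I_l}\{3h^2W(x)+A/h\}dx\le C(A+A^{2/3}W_l^{1/3}). \tag{17}$$
At most $CB\kappa$ cells meet $\mathcal X$. By (16), $\sum_lW_l^{1/3}\le CB^{1/3}(1+\sum_jN_j^{1/3})$. Summing (17) over the cells that meet $\mathcal X$ proves (4).

For (5), project and round a minimizer over $\mathcal C_r$, using the smallest $h\in\mathcal H$. The result changes value fewer than $r$ times, and the integrated rounding error is at most $3h^2p\le3$. The regret is thus at most $CB\kappa r(\log p)^4$. ∎

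*Proof of Proposition 3.1.* This is the standard construction for isotonic regression. Let $m_j=\lfloor n_j^{1/3}\rfloor$. In the cell $I_j$, take $m_j$ blocks of $m_j^2$ coordinates each, with values
$$j+\frac{l+\xi_{jl}}{4m_j},\qquad0\le l<m_j,$$
where the $\xi_{jl}$ are independent and uniform on $\{0,1\}$. Arrange the blocks in increasing order of $(j,l)$. Set the remaining means to zero and place them just after the blocks with $j<0$.

The resulting vector satisfies $N_j\le n_j$. It is nondecreasing, so $R_{\mathcal M_1}(\mu)=0$. Changing one $\xi_{jl}$ gives divergence at most $1/(32\underline\sigma^2)$. By (7), each of the $m_j^3$ coordinates assigned to $I_j$ has Bayes risk at least $c/m_j^2$. Summing completes the proof. ∎

### 4.4 Proof of Theorem 3.2: upper bound

The bound (12) spends $\log p$ on the position of each jump. The next lemma removes this cost by encoding fine positions only occasionally, in the spirit of Maurey's empirical method.

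**Lemma 4.2.** *Let $\omega_1,\dots,\omega_p>0$ have sum $\Omega$, let $S\ge1$, and let $n\ge1$ be an integer. There is a countably supported distribution $\Pi$ on $\mathbb R^p$ with the following property. For every monotone $f\in[-M,M]^p$ with $\sum_i\omega_i|f_i|\le S$, there is a random vector $\tilde f$ with mean $f$ such that*
$$\sum_i\omega_i\operatorname{Var}(\tilde f_i)\le C_MS/n^2,\qquad\mathbb E\log\{1/\Pi(\tilde f)\}\le C\{n+\log(2+\Omega)\}.$$

*Proof.* First consider a nonincreasing $F:[0,1)\to[0,1]$. With $V$ uniform on $(0,1)$, the function $\lfloor nF+V\rfloor/n$ has mean $F$ and variance at most $n^{-2}$. Almost everywhere it equals $n^{-1}\sum_{q=1}^n\mathbf 1_{[0,z_q)}$ for some $z_q\in[0,1]$.

The binary expansion of $nz_q$ splits $[0,z_q)$ into $[0,\lfloor nz_q\rfloor/n)$ and at most one interval from each level $j\ge1$. Here level $j$ is the partition of $[0,1)$ into $n2^j$ equal intervals. Independently for each $q$ and $j$, keep the level-$j$ indicator with probability $2^{-j/2}$, multiplying it by $2^{j/2}$ if it is kept. The resulting $\tilde F$ is almost surely a finite step function, has mean $F$ almost everywhere, and satisfies
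$$\int\operatorname{Var}(\tilde F)\le n^{-2}+n\sum_{j\ge1}\frac{2^{j/2}}{n^2}\cdot\frac{2^{-j}}n\le Cn^{-2}.$$

The function $\tilde F$ is determined by the multiset $\{\lfloor nz_q\rfloor\}$ and by the number of kept copies of each interval. Put the uniform distribution on the at most $4^n$ multisets. Independently, give each level-$j$ interval $\nu\ge0$ copies with probability $(1-4^{-j})4^{-j\nu}$. Only finitely many intervals receive a copy, so this distribution has countable support. The expected negative log-probability it assigns to $\tilde F$ is at most
$$n\log4+C\sum_{j\ge1}\big(n2^j4^{-j}+nj2^{-j/2}\big)\le Cn .$$

Now consider $f$. Its positive and negative parts can be encoded separately and independently, at a constant extra cost for their directions. We may thus assume that $f$ is nonnegative and nonincreasing. Let $F$ equal $f_i$ on consecutive intervals of length $\omega_i$, and zero beyond $\Omega$. Then $F(z)\le\min(M,S/z)$.

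Cover $[0,\Omega)$ by $[0,S)$, indexed by $l=0$, and $O(\log(2+\Omega))$ intervals $[2^{l-1}S,2^lS)$. On the $l$th interval, $F\le C_M2^{-l}$. Apply the rescaled construction there with $n_l=\lceil n2^{-l/3}\rceil$, and take the product of the distributions. The integrated variance is at most
$$C_M\sum_l2^lS\,4^{-l}n_l^{-2}\le C_MS/n^2 .$$
The expected negative log-probability is at most $C\sum_ln_l\le C\{n+\log(2+\Omega)\}$. Finally, let $\tilde f_i$ be the average of $\tilde F$ over the interval belonging to $i$, and apply Jensen's inequality. ∎

By (10), we may use different settings of Algorithm 1 at different $x$. Let $x_0=(\log p)^{1/4}$, and let $p$ be large.

*Case 1: $|x|>x_0$.* Use the settings of Theorem 3.1. For $\mu\in\Theta(s,M)$, inequality (16) gives $W_l\le CBse^{-|l|}$. By (11), (15) and (17), this region contributes at most
$$C(\log p)^5(1+s^{1/3}e^{-x_0/3})=o(s^{1/3})$$
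to the regret.

*Case 2: $|x|\le x_0$.* Take $J_i=[-M,M]$, $b=\underline\sigma/4$ and $k=\lceil20\log p/\log\log p\rceil$. In Lemma 2.1 we then have $|a|\le\sqrt k/b$ and $|bt|\le(|x|+M)/4\le x_0$. Using $j!\ge(j/e)^j$, the first bound in (2) is at most
$$C(2ex_0^2/k)^{k/2}=p^{-5+o(1)}.$$
Together with (3), this shows that Lemma 4.1 applies with $\varepsilon=p^{-4}$ and $\Lambda=\Lambda(x)=Ck^{3/2}e^{x^2/8}$. Also $L_x(\bar f)\le L_x(f)$, because $\mu_i\in J_i$.

Define the known weights $\omega_i=\max_{|v|\le M}\sigma_i^{-1}\phi((x-v)/\sigma_i)$. They satisfy $w_i(x)\le\omega_i\le e^{C(1+|x|)}w_i(x)$ and $\sum_i\omega_i\le Cp$. A minimizer $f^*$ of $L_x$ over $\mathcal M_1$ lies in $[-M,M]^p$. By (14),
$$\sum_i\omega_i|f_i^*|\le e^{C(1+|x|)}\sum_iw_i(x)|\mu_i|\le Cse^{-x^2/3}.$$

Let $\Pi_x$ mix the distributions of Lemma 4.2 over $S\in\{1,2,4,\dots\}$ and $n\ge1$, with weights proportional to $S^{-1}n^{-2}$. This mixture does not depend on $s$. Consider its component with $S\asymp se^{-x^2/3}$ and $n=\lceil\{S/\Lambda(x)\}^{1/3}\rceil$, whose weight is at least $p^{-C}$. Lemma 4.1 and (6) give
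$$\begin{aligned}\mathbb EL_x(d(x))-L_x(f^*)&\le C\{S/n^2+\Lambda(x)(n+\log p)\}\\&\le Cs^{1/3}k\,e^{-x^2/9+x^2/12}+p^{o(1)} .\end{aligned}$$
The integral over $|x|\le x_0$ is at most $Cs^{1/3}k$. Since $\log p\asymp\log s$, the upper bound follows. ∎

### 4.5 Proof of Theorem 3.2: lower bound

As in Polyanskiy and Wu (2021), we use a hypercube of priors. The additional requirement here is that the resulting Bayes rules be nearly ordered.

Let $c_0\le1/4$ and $c_1$ be small positive constants, to be fixed in that order, and let $s$ be large. Put $\lambda=\min(M,1)/4$ and
$$k=\Big\lfloor\frac{\log s}{10\log\log s}\Big\rfloor,\quad T=\lfloor c_0\sqrt k\rfloor,\quad n=\Big\lfloor\frac{c_1s^{1/3}}T\Big\rfloor,\quad N=\Big\lfloor\frac sn\Big\rfloor,\quad a=N^{-1/2},\quad h=\frac\lambda k .$$
The constants $C$ and $c$ below do not depend on $c_0$ or $c_1$.

*Step 1: Oscillating exponential sums.* For $1\le l\le T$, let
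$$z_l(y)=(l/\lambda)\sinh(hy),\qquad P_l(y)=\operatorname{Im}\{(1+\mathrm iz_l(y))^k\}.$$
The function $P_l$ is odd. It is a real linear combination of the $e^{jhy}$ with $|j|\le k$, and its coefficients are at most $(1+l/\lambda)^k\le k^k\le s^{1/10}$ in absolute value. Its derivative is
$$P_l'(y)=l\cosh(hy)\operatorname{Re}\{(1+\mathrm iz_l(y))^{k-1}\}.$$
By Bernoulli's inequality, $1+z_l^2\le(\cosh hy)^{2l^2/\lambda^2}\le e^{l^2y^2/k^2}$. Consequently,
$$|P_l(y)|\le e^{c_0^2y^2/2},\qquad|P_l'(y)|\le l\,e^{|y|+c_0^2y^2/2}. \tag{18}$$
For $|y|\le\pi$, we have $(k-1)\log(1+\mathrm iz_l)=\mathrm ily+O(l^2/k)$, and so
$$P_l'(y)=l\{\cos(ly)+O(c_0^2)\}. \tag{19}$$

*Step 2: The priors.* Let $\varepsilon=2aTs^{1/10}=s^{-7/30+o(1)}$. For $\xi\in\{-1,1\}^T$ or $\xi=0$, put
$$\Psi_\xi(y)=1+\varepsilon\sum_{|j|\le k}e^{jhy}+a\sum_{l=1}^T\xi_lP_l(y).$$
The coefficient of each $e^{jhy}$ in $\Psi_\xi-1$ lies in $[\varepsilon/2,3\varepsilon/2]$. Hence $1\le\Psi_\xi(y)\le2e^{\lambda|y|}$. Because the $P_l$ are odd, $Z=\int\phi\Psi_\xi$ does not depend on $\xi$, and $1\le Z\le2$.

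Since $\phi(y)e^{\theta y}=e^{\theta^2/2}\phi(y-\theta)$, the function $m_\xi=\phi\Psi_\xi/Z$ is the marginal density of $Y\sim N(\theta,1)$ under a prior $G_\xi$ supported in $[-\lambda,\lambda]$. The posterior mean is $\zeta_\xi=\Psi_\xi'/\Psi_\xi$, and
$$\Delta_\xi:=\zeta_\xi-\zeta_0=\frac a{\Psi_\xi}\sum_l\xi_l(P_l'-\zeta_0P_l). \tag{20}$$
Let $x_1=(\log s)^{2/3}$. The coefficient bounds show that, uniformly over $|y|\le(x_1+1)/\underline\sigma$,
$$|\Psi_\xi(y)-1|+|\zeta_\xi(y)|+|\zeta_\xi'(y)|\le s^{-1/5}. \tag{21}$$

Now let $\xi$ be uniform on $\{-1,1\}^T$. From (18), (20) and $\mathbb E(\sum_l\xi_lb_l)^4\le3(\sum_lb_l^2)^2$, we get
$$\mathbb E\int\Delta_\xi^4\,m_\xi\le Ca^4T^6. \tag{22}$$
From (19)–(21) and the orthogonality of the signs,
$$\mathbb E\int_{-\pi}^\pi\Big\{\Delta_\xi(y)-a\sum_l\xi_ll\cos(ly)\Big\}^2dy\le\{Cc_0^4+o(1)\}a^2T^3. \tag{23}$$
If $\xi$ and $\xi'$ differ only in coordinate $l$, then (18) gives
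$$KL(m_{\xi'},m_\xi)\le\int\frac{(m_{\xi'}-m_\xi)^2}{m_\xi}\le4a^2\int\phi P_l^2\le Ca^2. \tag{24}$$

*Step 3: The means and an ordered rule.* Set the first $p-nN$ means to zero. Divide the remaining indices into consecutive blocks $q=1,\dots,n$ of length $N$, and draw independent uniform sign vectors $\xi^1,\dots,\xi^n$. For $i$ in block $q$, independently given the signs, let
$$\theta_i\sim G_{\xi^q},\qquad v_i=\lambda(1+\sigma_i+q/n),\qquad\mu_i=v_i+\sigma_i\theta_i .$$
Then $\mu\in\Theta(s,M)$. Given the signs, the variables $Y_i=(X_i-v_i)/\sigma_i$ in block $q$ are i.i.d. with density $m_{\xi^q}$. The posterior mean of $\mu_i$, given the data and the signs, is $\mu_i^*=v_i+\sigma_i\zeta_{\xi^q}(Y_i)$.

Let $\tau=\lambda/(4n)$, and let $D_q$ be $\zeta_0$ plus the truncation of $\Delta_{\xi^q}$ to $[-\tau,\tau]$. Put $\delta_i=0$ on the zero coordinates. In block $q$, put
$$\delta_i(x)=v_i+\sigma_iD_q\Big(\frac{x-v_i}{\sigma_i}\Big)\mathbf 1\{|x|\le x_1\}.$$

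We claim that $\delta_i(x)$ is nondecreasing in $i$. All values are nonnegative, since $|D_q|\le\lambda$, so it suffices to consider consecutive indices in the blocks. For $|x|>x_1$ the claim is clear.

For $|x|\le x_1$, inequality (21) shows that $(v,\sigma)\mapsto\sigma D_q((x-v)/\sigma)$ has Lipschitz constant $o(1)$ on $[0,1]\times[\underline\sigma,1]$. Also $0\le\sigma_{i+1}-\sigma_i\le(v_{i+1}-v_i)/\lambda$. With $q$ held fixed, the second term of $\delta_i$ therefore changes by $o(1)(v_{i+1}-v_i)$. At a block boundary, changing $q$ alters it by at most a further $2\tau\le(v_{i+1}-v_i)/2$. This proves the claim.

Thus $R_{\mathcal M_1}(\mu)\le R(\delta,\mu)$. Average over the signs and the means, and use the orthogonality property of the posterior mean. The worst-case regret of any estimator is at least
$$\sum_{i>p-nN}\Big[\mathbb E(\hat\mu_i-\mu_i^*)^2-\mathbb E(\delta_i(X_i)-\mu_i^*)^2\Big]. \tag{25}$$

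*Step 4: The two terms in (25).* Fix $i$ in block $q$. Regard $(\hat\mu_i-v_i)/\sigma_i-\zeta_0(y)$ as a function of $Y_i=y$, with the other observations held fixed. Let $\hat c_l$ be its Fourier coefficient of $\cos(ly)$ on $[-\pi,\pi]$. We may assume it is square integrable there, since otherwise the risk is infinite.

On this interval $m_\xi\ge\phi(\pi)/2$. The inequality $(u-v)^2\ge u^2/2-v^2$, Bessel's inequality and (23) give
$$\mathbb E(\hat\mu_i-\mu_i^*)^2\ge c\sum_{l=1}^T\mathbb E(\hat c_l-al\xi_l^q)^2-\{Cc_0^4+o(1)\}a^2T^3 .$$
By (24), changing $\xi_l^q$ changes the law of the other observations by divergence at most $CNa^2=C$. By (7), the $l$th term of the sum is at least $ca^2l^2$. Fixing $c_0$ small, we obtain
$$\mathbb E(\hat\mu_i-\mu_i^*)^2\ge ca^2T^3 .$$

For the second term, the squared truncation error is at most $\Delta_{\xi^q}^4/\tau^2$. By (22) and $a^2\le2n/s$,
$$\mathbb E(\delta_i(X_i)-\mu_i^*)^2\le Ca^4T^6n^2+P(|X_i|>x_1)\le Cc_1^3a^2T^3+o(1/s).$$
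Fixing $c_1$ small, we conclude that (25) is at least
$$c\,nNa^2T^3=c\,nT^3\asymp s^{1/3}T^2\asymp\frac{s^{1/3}\log s}{\log\log s}.\qquad∎$$
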